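\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\begin{document}

\title{A sharp worst-case condition on the dynamic range for maximum likelihood
in a dense Bradley--Terry model with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum likelihood estimator (MLE) in the covariate-adjusted Bradley--Terry model with
$n+1$ subjects. Every pair is compared at least once and a bounded number of times, and the outcomes are
independent. The $p$ deterministic covariates are bounded by $\kappa\le\log n$ and satisfy a lower
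eigenvalue condition. The dynamic range is measured by a number $b$ such that every outcome has variance
at least $1/b$. Yan (2025) proved consistency when $b^7\kappa p^{1/2}=o((n/\log n)^{1/2})$. We prove it when
\[
\rho=n^{-2}\,b\,(n+\kappa p)\,(\kappa^2p)^{3/10}(b+\kappa^2p)^{1/5}\to0 .
\]
For $b\ge10$ and $2\le p=o(n^2/\log n)$ this condition is also necessary in the worst case, as shown by
designs with at most three comparisons per pair and a small fixed eigenvalue constant.
For a fixed number $p\ge2$ of bounded covariates, the threshold is thus $b=o(n^{5/6})$. Below it, the
worst-case $\ell_\infty$-error of the estimated merits has exact order $(b\log n/n)^{1/2}+b^{6/5}/n$.
When $\rho=o(n^{-1/2})$, we also prove asymptotic normality of the estimated merit differences and of
contrasts of the bias-corrected regression coefficient, with $p$ allowed to diverge.

\vskip 5pt\noindent
\textbf{Key words}: Bradley--Terry model, Consistency, Covariate, Dynamic range, Incidental parameter bias.

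\vskip 5pt\noindent
\textbf{Mathematics Subject Classification:} 62J15, 62F12, 62E20.
\end{abstract}

\section{Introduction}

Paired comparisons are used to rank teams, products and journals. The model of \citet{bt} explains each
outcome by the difference between two merits. Outcomes often depend on circumstances as well, such as the
venue or the order of presentation. To account for these, \citet{yan} studied the covariate-adjusted
Bradley--Terry model (CBTM),
\begin{equation}\label{model}
\P(i\text{ beats }j\text{ in their $k$th comparison})=\mu(\beta_i-\beta_j+z_{ijk}^\top\gamma),
\qquad \mu(x)=\frac{e^x}{1+e^x}.
\end{equation}
Here $\beta_0,\ldots,\beta_n$ are the merits, $z_{ijk}=-z_{jik}\in\R^{p_n}$ is a deterministic covariate
and $\gamma$ is its coefficient.

A comparison with an almost certain winner carries little information. It is therefore natural to ask how
one-sided the comparisons may become before maximum likelihood fails. Let $1/b_n$ be a lower bound for the
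variance of an outcome, so that the log-odds may be as large as about $\log b_n$. Let $\kappa_n\le\log n$
bound the entries of the covariates. For independent outcomes, dense comparisons and a lower eigenvalue
condition on the covariates, Theorem 1 of \citet{yan} states that if
\begin{equation}\label{yan-cond}
b_n^7\kappa_np_n^{1/2}=o\big((n/\log n)^{1/2}\big),
\end{equation}
then the MLE satisfies, with probability $1-O(n^{-1})$,
\begin{equation}\label{yan-rate}
\|\wh\beta-\beta^*\|_\infty=O\Big(b_n^4\kappa_n\sqrt{\frac{p_n\log n}{n}}\Big),\qquad
\|\wh\gamma-\gamma^*\|_2=O\Big(b_n\sqrt{\frac{p_n\log n}{n}}\Big).
\end{equation}
That paper asks whether the growth condition can be weakened. We determine how far it can be weakened.
The answer is given by
\begin{equation}\label{def-rho}
\rho_n=\frac{b_n(n+\kappa_np_n)}{n^2}\,(\kappa_n^2p_n)^{3/10}\,(b_n+\kappa_n^2p_n)^{1/5}.
\end{equation}
Working in the same setting (Assumptions \ref{a1}--\ref{a4} below), we obtain three results.
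\begin{itemize}
\item The MLE is consistent if $\rho_n\to0$. For a fixed number of bounded covariates, this extends the
range from $b_n=o((n/\log n)^{1/14})$ to $b_n=o(n^{5/6})$. Where \eqref{yan-cond} holds, the two bounds in
\eqref{yan-rate} improve by factors of order at least $b_n^{7/2}\kappa_np_n^{1/2}$ and $n^{1/2}$.
The main new tool is an interpolation inequality for the likelihood equations (Lemma \ref{lem-int}).

\item The condition $\rho_n\to0$ is necessary in the worst case, and our rates in probability are
attained. This is proved for $b_n\ge10$ and $2\le p_n=o(n^2/\log n)$, with at most three comparisons per
pair and a small fixed eigenvalue constant. In the examples, a small group of subjects amplifies the
bias of $\wh\gamma$ into a much larger error in $\wh\beta$.

\item If $\rho_n=o(n^{-1/2})$, the estimated merit differences and the contrasts of a bias-corrected
$\wh\gamma$ are asymptotically normal. For bounded covariates this allows $b_n=o(n^{5/12})$ when $p_n$ is
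fixed, and $p_n=o(n)$ when $b_n$ is bounded.
\end{itemize}

\subsection{Related work}

Without covariates, the theory for many subjects begins with \citet{sy99}. Optimal entrywise rates on
Erd\H{o}s--R\'enyi graphs with bounded merits are due to \citet{cfmw} and \citet{cgz}.
\citet{hxc} control the MLE through the level sets of its error, an approach that goes back to
\citet{sy99}. \citet{hlx} treat general graphs with a bounded dynamic range, and expand the likelihood
around one preconditioned step from the true parameter. We use both ideas. Our level-set argument differs
in that the information in a comparison varies by a factor as large as $b_n$. The level sets may then grow
only polynomially, and their rate of growth produces the exponent $1/5$ in \eqref{def-rho}.

\citet{fhy} consider covariates attached to subjects. \citet{dhjx} prove uniform consistency on sparse
hypergraphs with a fixed number of comparison-specific covariates, and \citet{sqyc} take a semiparametric
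approach. The closest recent result is that of \citet{llhx}, who study an $\ell_1$-penalized MLE on general
hypergraphs with $s\le n$ active covariates. On the complete graph their bounds are, up to logarithmic
factors, $n^{-1/2}+s/n$ for the merits and $s^{1/2}/n$ for the coefficient. They assume that
$\|\beta^*\|_\infty$, $\|\gamma^*\|_1$ and the covariates are bounded, so $b_n=O(1)$. We know of no earlier
result that identifies the admissible growth of $b_n$ in the CBTM.

When $b_n$ and $\kappa_n$ are bounded, $\rho_n\to0$ says that $p_n^{3/2}$ is negligible compared with the
number of comparisons. This exponent is familiar from $M$-estimation in linear models
\citep{portnoy,mammen}; our concern is what happens as $b_n$ grows. The bias of $\wh\gamma$ behind our
lower bound is the incidental parameter bias discussed by \citet{graham} and \citet{yan}.

Section \ref{sec-mle} sets up the likelihood, Section \ref{sec-theory} states the results, and Section
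\ref{sec-disc} discusses their limits. The proofs are in the Appendix.

\section{Maximum likelihood estimation}\label{sec-mle}

Subjects $i$ and $j$ meet $m_{ij}$ times, and $N=\sum_{i<j}m_{ij}$. We index the comparisons by
$e=1,\ldots,N$ and give each an arbitrary orientation $(i,j)$. Let $A_e=1$ if $i$ wins and $A_e=0$
otherwise, and let $z_e$ be the covariate in this orientation.

\begin{assumption}\label{a1}
For a fixed constant $m_*$, we have $1\le m_{ij}\le m_*$ whenever $i\ne j$.
\end{assumption}

\begin{assumption}\label{a2}
The outcomes $A_e$ are independent and follow \eqref{model} with parameter $\theta^*=(\beta^*,\gamma^*)$.
\end{assumption}

We set $\beta_0=0$. Define $x_e\in\R^n$ by $x_e^\top\beta=\beta_i-\beta_j$, and let
$t_e=(x_e^\top,z_e^\top)^\top$. The matrices with rows $x_e^\top$, $z_e^\top$ and $t_e^\top$ are $X$, $Z$
and $T=(X,Z)$. The log-likelihood is
\[
\ell(\theta)=\sum_e\big\{A_et_e^\top\theta-\log(1+\exp(t_e^\top\theta))\big\}.
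\]
Its maximizer $\wh\theta=(\wh\beta,\wh\gamma)$, when it exists, solves
\begin{equation}\label{score}
\sum_et_e\{\mu(t_e^\top\wh\theta)-A_e\}=0 .
\end{equation}
When it does not exist, we put $\wh\theta=0$. Write
\[
\pi_e=t_e^\top\theta^*,\qquad w_e=\mu'(\pi_e),\qquad W=\mathrm{diag}(w_e),\qquad J=T^\top WT,\qquad
V_i=\sum_{e\ni i}w_e .
\]
Thus $J$ is the Fisher information and $V_i$ is the variance of the number of wins of subject $i$. A hat on
these quantities means evaluation at $\wh\theta$.

\section{Theoretical properties}\label{sec-theory}

The letters $c$ and $C$ denote positive constants that depend only on $m_*$ and on $c_0$ below, and may
change between occurrences. We need two more assumptions.

\begin{assumption}\label{a3}
For all $e$, $\|z_e\|_\infty\le\kappa_n$ and $w_e\ge1/b_n$, where $1\le\kappa_n\le\log n$.
\end{assumption}

\begin{assumption}\label{a4}
The residual matrix $\tilde Z=Z-X(X^\top X)^{-1}X^\top Z$ satisfies
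$\lambda_{\min}(\tilde Z^\top\tilde Z/N)\ge c_0$ for a fixed $c_0>0$.
\end{assumption}

Assumption \ref{a4} forces $\max_e\|z_e\|_\infty^2\ge c_0$, so requiring $\kappa_n\ge1$ affects only
constants. \citet{yan} imposes the variance bound on a unit $\ell_\infty$-neighborhood of $\theta^*$, whereas
we impose it only at $\theta^*$. Our upper bounds therefore hold with either definition of $b_n$. Our lower
bounds refer to Assumption \ref{a3}. The two definitions agree up to a constant factor when $p_n$ and
$\kappa_n$ are bounded.

Define
\[
K_n=\kappa_n^2p_n,\qquad \tau_n=\frac{b_n(n+K_n)}{n^2},\qquad
\eta_n=\frac{b_n(n+\kappa_np_n)}{n^2},\qquad \Lambda_n=K_n^{3/10}(b_n+K_n)^{1/5},
\]
so that $\rho_n=\eta_n\Lambda_n$. Informally, $\tau_n$ bounds the variance of an estimated merit and
$\eta_n$ bounds the bias of $\wh\gamma$. The factor $\Lambda_n$ is the largest possible amplification of
that bias in $\wh\beta$.

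\subsection{Consistency}

The proof compares $\wh\theta-\theta^*$ with its linear approximation. Concavity bounds the remainder in
an average sense, and this is enough for $\wh\gamma$. For $\wh\beta$ we must pass from an average to a
maximum. The likelihood equations imply that if one merit has a large remainder, then many others do too.
Lemma \ref{lem-int} counts how many, and too many would contradict the average bound.

\begin{theorem}\label{thm-up}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and $\rho_n\to0$. With probability at least
$1-O(n^{-1})$, the MLE exists, is unique, and satisfies
\begin{equation}\label{rates}
\|\wh\beta-\beta^*\|_\infty\le C\big(\sqrt{\tau_n\log n}+\rho_n\big),\qquad
\|\wh\gamma-\gamma^*\|_2\le C\Big(\frac{\sqrt{b_n(p_n+\log n)}}{n}+\eta_n\Big).
\end{equation}
Both bounds tend to zero. Moreover, $\|\wh\gamma-\gamma^*\|_2=O_p(\sqrt{b_np_n}/n+\eta_n)$.
\end{theorem}

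\begin{remark}
Condition \eqref{yan-cond} implies $K_n=o(n)$ and $\rho_n=o(n^{-1/2})$. Under it, \eqref{rates} becomes
\[
\|\wh\beta-\beta^*\|_\infty\le C\sqrt{\frac{b_n\log n}{n}},\qquad
\|\wh\gamma-\gamma^*\|_2\le C\,\frac{\sqrt{b_n(p_n+\log n)}+b_n}{n},
\]
which should be compared with \eqref{yan-rate}.
\end{remark}

\subsection{Sharpness}

We first explain where the exponent $1/5$ comes from. Suppose that most comparisons have variance of order
$1/b_n$, and that a coordinate of $\wh\gamma$ has bias of order $\eta_n$. Arrange some subjects in a ladder
of $k$ layers, each of size $n_2$. Let adjacent layers meet in evenly matched comparisons in which the
covariate equals $K_n^{1/2}$. These comparisons are highly informative. To fit them despite the bias, the
MLE separates the merits of adjacent layers by about $K_n^{1/2}\eta_n$, and the errors add up along the
ladder.

The ladder is rigid enough for this if $kn_2^2\gtrsim n^2/(b_nK_n)$. It is small enough to leave the bias
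intact if $k^3n_2K_n\lesssim n$. Both requirements can be met when $k\lesssim(b_n/K_n)^{1/5}$.

Let $\mathcal C_n$ be the set of all designs and parameters that satisfy Assumptions \ref{a1}--\ref{a4} with
given $(b_n,\kappa_n,p_n,m_*,c_0)$.

\begin{theorem}\label{thm-low}
There are absolute constants $c_*,c>0$ with the following property. Let $m_*\ge3$, $c_0\le c_*$,
$b_n\ge10$, $1\le\kappa_n\le\log n$ and $2\le p_n=o(n^2/\log n)$.

(1) If $\rho_n\le1$, then for all large $n$,
\begin{align*}
\sup_{\mathcal C_n}\P\Big\{\|\wh\beta-\beta^*\|_\infty\ge c\big(\sqrt{\tau_n\log n}+\rho_n\big)\Big\}&\ge\frac15,\\
\sup_{\mathcal C_n}\P\Big\{\|\wh\gamma-\gamma^*\|_2\ge c\big(\sqrt{b_np_n}/n+\eta_n\big)\Big\}&\ge\frac15 .
\end{align*}
With the terms $\rho_n$ and $\eta_n$ deleted, these inequalities hold for every estimator.

(2) If $\rho_n\not\to0$, there are a number $\epsilon_0>0$ and a sequence of members of $\mathcal C_n$ such that
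\[
\limsup_{n\to\infty}\P\big\{\text{the MLE exists and }\|\wh\beta-\beta^*\|_\infty\ge\epsilon_0\big\}=1 .
\]
\end{theorem}

Theorems \ref{thm-up} and \ref{thm-low} together give an exact criterion.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm-low}, $\wh\beta$ is $\ell_\infty$-consistent uniformly over
$\mathcal C_n$ if and only if $\rho_n\to0$. For fixed $p_n\ge2$ and bounded $\kappa_n$, this means
$b_n=o(n^{5/6})$. In that case the worst-case errors of $\wh\beta$ and $\wh\gamma$ have exact orders, in
probability,
\[
\sqrt{\frac{b_n\log n}{n}}+\frac{b_n^{6/5}}{n}\qquad\text{and}\qquad\frac{b_n}{n}.
\]
\end{corollary}

For bounded $\kappa_n$, $b_n\asymp n^x$ and $p_n\asymp n^y$, the criterion reads
\[
12x+3y<10,\qquad 2x+y<2,\qquad 2x+3y<4 .
\]
The boundary of this region joins the points $(5/6,0)$, $(2/3,2/3)$, $(1/2,1)$ and $(0,4/3)$.
Condition \eqref{yan-cond} corresponds to $14x+y<1$.

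\begin{remark}\label{rem-known}
The barrier at $n^{5/6}$ comes from estimating $\gamma$. If $\gamma^*$ is known and $b_n\log^2n=o(n)$, our
proof shows that the MLE of $\beta$ has $\ell_\infty$-error $O_p(\sqrt{b_n\log n/n}+b_n\log^2n/n)$.
\end{remark}

\subsection{Asymptotic normality}

The same expansion gives normal limits once the remainder is smaller than the standard error. For $\gamma$
we use the bias correction of \citet{cm},
\[
\wh\theta_{bc}=(\wh\beta_{bc},\wh\gamma_{bc})
=\wh\theta+\frac12\wh J^{-1}\sum_et_e\,\mu''(\wh\pi_e)\,t_e^\top\wh J^{-1}t_e .
\]
Let $(\wh J^{-1})_{\gamma\gamma}$ be the lower right $p_n\times p_n$ block of $\wh J^{-1}$.

\begin{theorem}\label{thm-clt}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and $\rho_n=o(n^{-1/2})$. For any deterministic sequences
of subjects $i\ne j$ and of nonzero vectors $d\in\R^{p_n}$, each of
\[
\frac{\wh\beta_i-\wh\beta_j-(\beta_i^*-\beta_j^*)}{(1/\wh V_i+1/\wh V_j)^{1/2}}
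\qquad\text{and}\qquad
\frac{d^\top(\wh\gamma_{bc}-\gamma^*)}{\{d^\top(\wh J^{-1})_{\gamma\gamma}d\}^{1/2}}
\]
converges in distribution to $N(0,1)$.
\end{theorem}

\begin{remark}
Theorems 2 and 3 of \citet{yan} require a fixed $p_n$ and at least
$b_n^{12}\kappa_n^4=o(n^{1/2}/\log n)$. The case of diverging $p_n$ and the limit law after bias correction
are left open there. We do not claim that the condition of Theorem \ref{thm-clt} is necessary.
\end{remark}

\section{Summary and discussion}\label{sec-disc}

For dense comparisons, we have replaced \eqref{yan-cond} by the condition $\rho_n\to0$. Over the classes in
Theorem \ref{thm-low}, this condition and the resulting rates in probability cannot be improved for the MLE.

The lower bounds have limits. They use at least two covariates and up to three comparisons per pair, so
they do not settle the case of one covariate or of a single round robin. Their large log-odds come from a
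covariate effect, and the threshold may differ if only the merits are spread out. The terms $\rho_n$ and
$\eta_n$ are shown to be unavoidable for the MLE, not for all estimators. Finally, we have not studied how
the threshold changes on sparse comparison graphs.

\appendix
\section{Appendix: proofs}

We drop the subscript $n$ and take $n$ large. A vector $u\in\R^n$ is extended by $u_0=0$, and $(i,j)$
denotes the oriented pair of $e$. Throughout we assume
\begin{equation}\label{standing}
\tau\log n\to0 .
\end{equation}
This holds whenever $\rho\le1$. Indeed, $\rho\ge b^{6/5}/n$ gives $b\le n^{5/6}$. Also
$\rho\ge bK\sqrt p/n^2$ and $\rho\ge b\sqrt K/n$. Using the first if $p\ge n$ and the second otherwise gives
$bK/n^2\le n^{-1/2}\log n$. Hence $\tau=O(n^{-1/6})$.

Note that $b/n\le\eta\le\tau$ and $\Lambda\asymp\sqrt K+b^{1/5}K^{3/10}$. Put
\[
R^2=\eta(n+\kappa p)=\frac{n^2\eta^2}{b},\qquad \sigma_e^2=t_e^\top J^{-1}t_e,\qquad
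\psi(x)=\min(x^2,|x|).
\]
For $a\in\R^N$ let $\|a\|_w^2=\sum_ew_ea_e^2$, and let $\|\theta\|_J=\|T\theta\|_w$. We have
$\psi(x+y)\le4\psi(x)+4\psi(y)$. Separating the terms with $|s_e|\le1$ from the others gives
\begin{equation}\label{split}
|a^\top s|\le\|a\|_2\Big\{\sum_e\psi(s_e)\Big\}^{1/2}+\|a\|_\infty\sum_e\psi(s_e).
\end{equation}
In particular, if $\psi(s_e)$ has average $\bar\psi$ over some set, then $|s_e|$ has average at most
$\bar\psi^{1/2}+\bar\psi$ over it.

\subsection{Bounds for the design}

Let $P=(X^\top X)^{-1}X^\top$. For $\theta=(u,v)$ we have the orthogonal decomposition
\begin{equation}\label{decomp}
T\theta=Xy+\tilde Zv,\qquad y=u+PZv .
\end{equation}
Part (c) below is a weighted form of approximations in \citet{sy98} and \citet{hlx}.

\begin{lemma}\label{lem-design}
(a) For all $v\in\R^p$, $\|PZv\|_\infty+\|\tilde Zv\|_\infty\le C\sqrt K\|v\|_2$.

(b) For all $\theta=(u,v)$,
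\[
\|v\|_2\le C\frac{\sqrt b}{n}\|\theta\|_J,\qquad
\|u\|_\infty+\|T\theta\|_\infty\le C\sqrt\tau\|\theta\|_J .
\]
In particular, $J$ is invertible and $\sigma_e^2\le C\tau$.

(c) Uniformly in $e$, $\mathcal R_e:=x_e^\top(X^\top WX)^{-1}x_e=\{1+O(b/n)\}(1/V_i+1/V_j)$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the Laplacian on $\{0,\ldots,n\}$ with symmetric weights $a_{ij}\in[\alpha,m_*]$, where
$\alpha>0$. The matrix $\mathcal L+\alpha\mathbf1\mathbf1^\top$ has nonpositive off-diagonal entries and row
sums $\alpha(n+1)$. Its inverse $G$ is therefore symmetric and entrywise nonnegative, with row sums
$1/\{\alpha(n+1)\}$. Also $\mathcal LGf=f$ whenever $f\perp\mathbf1$.

Take $a_{ij}=m_{ij}$ and $\alpha=1$. For $s\in\R^N$, the vector $Ps$ solves a Laplacian system whose right
side has entries at most $m_*n\|s\|_\infty$ in absolute value. Hence $\|Ps\|_\infty\le2m_*\|s\|_\infty$.
Since $\|Zv\|_\infty\le\sqrt K\|v\|_2$, part (a) follows.

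By \eqref{decomp},
\[
b\|\theta\|_J^2\ge\|Xy\|_2^2+\|\tilde Zv\|_2^2\ge\frac{n+1}{2}\max_{i,j}(y_i-y_j)^2+c_0N\|v\|_2^2 .
\]
Together with (a), this proves (b).

For (c), let $a_{ij}$ be the sum of $w_e$ over the comparisons of $i$ and $j$, and let $\alpha=1/b$. Then
\[
(V_i+\alpha)G_{ij}-1\{i=j\}=\sum_{l\ne i}(a_{il}-\alpha)G_{lj}\in[0,m_*b/n].
\]
As $\alpha/V_i\le1/n$, we get $G_{ij}=(1\{i=j\}+O(b/n))/V_i$. Now use
$\mathcal R_e=G_{ii}+G_{jj}-2G_{ij}$.
\end{proof}

\subsection{An interpolation inequality}

\begin{lemma}\label{lem-int}
Let $\zeta=Xy+s$. Let $F\in\R^N$ satisfy $X^\top F=0$ and, for every $e$,
\begin{equation}\label{flow}
F_e\zeta_e\ge0,\qquad |F_e|\ge\tfrac12w_e\min(|\zeta_e|,1),\qquad
|F_e|\le2w_e|\zeta_e|\ \text{ if }|\zeta_e|\le1 .
\end{equation}
Suppose that, for some $M>0$ and $L,E\ge0$,
\[
|s_e|\le M+L(1/V_i+1/V_j)\ \text{ for all }e,\qquad \sum_e\psi(y_i-y_j)\le n^2E^2 .
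\]
Put $B=256m_*\{M+(bM^3E^2)^{1/5}+Lb\log n/n\}$. If $B\le1$, then $\max_iy_i-\min_iy_i\le2B$.
\end{lemma}

\begin{proof}
Shift $y_0,\ldots,y_n$ so that $0$ is a median. By symmetry, it suffices to derive a contradiction from
$\max_iy_i\ge B$. Let $S(t)=\{i:y_i\ge t\}$ and $\nu(t)=|S(t)|$, so that $\nu(t)\ge1$ for $t\le B$. At least
$n/2$ subjects have $y_j\le0$, so the bound on $\sum_e\psi(y_i-y_j)$ gives
\begin{equation}\label{nu-up}
\nu(B/4)\le32nE^2/B^2 .
\end{equation}

\emph{Step 1: an inequality for each level.}
Let $M'=4Lb/n$. Then $|s_e|\le M+M'\le B/4$, because $V_i\ge n/b$. Fix $t\in[B/2,B]$ and orient the
comparisons between $S(t)$ and its complement outward. A reversal changes the signs of $F_e$, $\zeta_e$ and
$s_e$, and preserves the hypotheses. The equation $X^\top F=0$ says that the net flow $F$ out of each of the
subjects $1,\ldots,n$ is zero. The same then holds for subject $0$. Hence the $F_e$ sum to zero across the cut.

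A comparison from $S(t)$ to a subject with $y_j\le0$ has $\zeta_e\ge B/4$. The positive terms therefore sum
to at least $nB\nu(t)/(16b)$. A negative term has $0<y_i-y_j<|s_e|$ and $|F_e|\le2w_e|s_e|$. There are two
kinds.

If $|s_e|\le2M$, then $|F_e|\le M$, $i\in S(t)\setminus S(t+2M)$ and $j\in S(t-2M)\setminus S(t)$. Denote the
sizes of these two sets by $\alpha$ and $\alpha'$. Such terms contribute at most $m_*M\alpha\alpha'$ in
absolute value.

If $|s_e|>2M$, then $|s_e|\le2L(1/V_i+1/V_j)\le M'$, and both subjects lie in $S(t-M')$. The sum of
$w_e(1/V_i+1/V_j)$ over the comparisons inside any set is at most the size of that set. Such terms
contribute at most $4L\nu(t-M')$. Thus
\begin{equation}\label{cut}
\frac{nB}{16b}\,\nu(t)\le m_*M\alpha\alpha'+4L\nu(t-M').
\end{equation}

\emph{Step 2: growth of the level sets.}
Call $t\in[B/2,B]$ regular if $\nu(t-M')<2\nu(t)$. We have
\[
\int_{B/2}^B\{\log_2\nu(t-M')-\log_2\nu(t)\}\,dt\le M'\log_2(n+1)\le B/4 ,
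\]
so the regular levels have measure at least $B/4$. At a regular level, \eqref{cut} and $8L\le nB/(32b)$ give
\[
\alpha\alpha'\ge\Gamma\nu(t),\qquad \Gamma=\frac{nB}{32m_*bM}.
\]
We claim that then
\begin{equation}\label{growth}
\sqrt{\nu(t-2M)}-\sqrt{\nu(t+2M)}\ge\sqrt\Gamma/2 .
\end{equation}
Since $\alpha\le\nu(t)$, we have $\nu(t-2M)\ge\alpha'\ge\Gamma$. This proves \eqref{growth} if
$\nu(t-2M)\ge4\nu(t)$. Otherwise the left side of \eqref{growth} is at least
$(\alpha+\alpha')/(3\sqrt{\nu(t)})\ge2\sqrt\Gamma/3$.

\emph{Step 3: integration.}
The left side of \eqref{growth} is nonnegative for every $t$, and its integral over $[B/2,B]$ is at most
$4M\sqrt{\nu(B/4)}$. Hence $B\sqrt\Gamma/8\le4M\sqrt{\nu(B/4)}$. With \eqref{nu-up}, this gives
$B^5\le2^{20}m_*bM^3E^2$, which contradicts the definition of $B$.
\end{proof}

Let $\mathcal N=\{\theta:X^\top WT\theta=0\}$. This is the $J$-orthogonal complement of
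$\{(u,0):u\in\R^n\}$.

\begin{lemma}\label{lem-var}
For $\theta=(u,v)\in\mathcal N$,
\begin{equation}\label{profile}
\|u\|_\infty+\|T\theta\|_\infty\le C\Lambda\frac{\sqrt b}{n}\|\theta\|_J .
\end{equation}
Moreover, $\sigma_e^2\le C(1/V_i+1/V_j+b\Lambda^2/n^2)$ and $\sum_ew_e\sigma_e^4\le CR^2$.
\end{lemma}

\begin{proof}
By homogeneity, we may take $\|\theta\|_J>0$ as small as we wish. Apply Lemma \ref{lem-int} to
\eqref{decomp}, with $\zeta=T\theta$, $F=W\zeta$, $s=\tilde Zv$ and $L=0$. By Lemma \ref{lem-design} we can
take $E=\sqrt b\|\theta\|_J/n$ and $M=C\sqrt KE$. This gives $\|y\|_\infty\le C\Lambda E$, and
\eqref{profile} follows from Lemma \ref{lem-design}(a).

The squared norm of a linear functional is the sum of its squared norms on two orthogonal complements.
Hence $\sigma_e^2=\mathcal R_e+\check\sigma_e^2$, where
$\check\sigma_e=\sup\{|t_e^\top\theta|:\theta\in\mathcal N,\ \|\theta\|_J=1\}$. Lemma \ref{lem-design}(c) and
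\eqref{profile} give the bound on $\sigma_e^2$. Taking traces gives $\sum_ew_e\mathcal R_e=n$ and
$\sum_ew_e\check\sigma_e^2=p$. Since $\mathcal R_e\le Cb/n$ and $\check\sigma_e^2\le C\tau$, we obtain
$\sum_ew_e\sigma_e^4\le C(b+p\tau)\le CR^2$.
\end{proof}

\subsection{An expansion of the MLE}

Define the linear approximation and its fitted values by
\[
\xi=(\xi_\beta,\xi_\gamma)=J^{-1}\sum_et_e\varepsilon_e,\qquad \varepsilon_e=A_e-\mu(\pi_e),\qquad g=T\xi .
\]
Then $\xi$ has mean zero and covariance $J^{-1}$, and $\E g_e^2=\sigma_e^2$.

\begin{lemma}\label{lem-conc}
There is an event $\Omega$ of probability $1-O(n^{-1})$ on which $|g_e|\le C\sigma_e\sqrt{\log n}$ for all
$e$, and
\[
\|\xi_\beta\|_\infty\le C\sqrt{\tau\log n},\qquad \|\xi_\gamma\|_2\le C\frac{\sqrt{b(p+\log n)}}{n},\qquad
\sum_ew_eg_e^4\le CR^2 .
\]
Furthermore, for every deterministic $a\in\R^N$,
\begin{equation}\label{quad}
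\mathrm{Var}\Big(\sum_ea_ew_eg_e^2\Big)\le3(n+p)\|a\|_\infty^2 .
\end{equation}
\end{lemma}

\begin{proof}
We use Theorem 1.1 of \citet{kr}. Let $Y$ be a countable supremum of sums $\sum_ef_e(A_e)$, whose terms are
centered and bounded by $U$ in absolute value. Suppose that each sum has variance at most $D^2$. That
theorem gives
\[
\P(Y\ge\E Y+x)\le\exp\Big\{-\frac{x^2}{2D^2+4U\E Y+3Ux}\Big\},\qquad x>0 .
\]
Consider a seminorm with $\|\theta\|\le D\|\theta\|_J$. Then $Y=\|\xi\|$ is such a supremum, with
$U=D\max_e\sigma_e\le CD\sqrt\tau$. By \eqref{standing}, with probability at least $1-n^{-3}$,
\begin{equation}\label{semi}
\|\xi\|\le2\E\|\xi\|+CD\sqrt{\log n}.
\end{equation}
Apply this to the seminorms $|t_e^\top\theta|$, $|u_i|$ and $\|v\|_2$ of $\theta=(u,v)$. Lemma
\ref{lem-design}(b) and a union bound give the first three claims.

For the fourth, use the norm $\{\sum_ew_e(t_e^\top\theta)^4\}^{1/4}$, for which $D=C\tau^{1/4}$. Since
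$\E\varepsilon_f^4\le w_f$,
\[
\E g_e^4\le3\sigma_e^4+\sum_fw_f(t_e^\top J^{-1}t_f)^4\le(3+C\tau)\sigma_e^4 .
\]
Lemma \ref{lem-var} and \eqref{semi} give $\sum_ew_eg_e^4\le C(R^2+\tau\log^2n)$. Finally,
$\tau\log^2n\le\eta\log^3n\le R^2$.

For \eqref{quad}, let $\Pi=W^{1/2}TJ^{-1}T^\top W^{1/2}$. This is a projection of rank $n+p$ with
$\Pi_{ee}=w_e\sigma_e^2$. The sum is a quadratic form with matrix $Q=\Pi\,\mathrm{diag}(a)\,\Pi$ in the
variables $\varepsilon_e/\sqrt{w_e}$. These have variance one and fourth moment at most $1/w_e$. The variance
of the sum is thus at most
\[
2\|Q\|_F^2+\sum_e\frac{Q_{ee}^2}{w_e}\le\|a\|_\infty^2\Big\{2(n+p)+\sum_ew_e\sigma_e^4\Big\}
\le3(n+p)\|a\|_\infty^2 .\qedhere
\]
\end{proof}

On $\Omega$ we have $\|g\|_\infty\le C\sqrt{\tau\log n}\le1/10$. From now on, write
\[
(u,v)=\wh\theta-\theta^*-\xi,\qquad \delta=Xu+Zv,\qquad \bar\mu_e=\mu(\pi_e)+w_eg_e,\qquad
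F_e=\mu(\wh\pi_e)-\bar\mu_e ,
\]
and define $q_e$ by
\begin{equation}\label{def-q}
F_e=w_e\delta_e+\tfrac12\mu''(\pi_e)g_e^2+q_e .
\end{equation}
The next lemma proves existence in the classical way, by finding an interior mean vector with the observed
sufficient statistics \citep{haberman}. As in \citet{bach}, it uses $|\mu''|\le\mu'$ in the form
\begin{equation}\label{sc}
\exp(-|x'|)\le\mu'(x+x')/\mu'(x)\le\exp(|x'|).
\end{equation}

\begin{lemma}\label{lem-exp}
On $\Omega$, the MLE exists and is unique, and $T^\top F=0$. There is a vector $r$ with $|r_e|\le g_e^2$ such
that $F$ and $\zeta=\delta+r$ satisfy \eqref{flow}. Moreover, for all $a\in\R^N$,
\begin{align}
\sum_ew_e\psi(\delta_e)&\le CR^2,\label{energy}\\
|a^\top F|&\le C\big(\|a\|_wR+\|a\|_\infty R^2\big),\label{aF}\\
|a^\top q|&\le C\big(\sqrt{\tau\log n}\,\|a\|_wR+\|a\|_\infty R^2\big).\label{aq}
\end{align}
\end{lemma}

\begin{proof}
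Put $\mu_e=\mu(\pi_e)$. Then $\bar\mu_e=\mu_e\{1+(1-\mu_e)g_e\}$ and $1-\bar\mu_e=(1-\mu_e)(1-\mu_eg_e)$, so
$0<\bar\mu_e<1$. The definition of $\xi$ gives $\sum_et_e\bar\mu_e=\sum_et_eA_e$. We may therefore replace
$A_e$ by $\bar\mu_e$ in $\ell$. Each summand is then a negative, strictly concave function of
$t_e^\top\theta$ that tends to $-\infty$ at both ends. Since $T$ has full column rank, $\ell$ has a unique
maximizer. Equation \eqref{score} becomes $T^\top F=0$.

Let $\bar\pi_e=\mu^{-1}(\bar\mu_e)$ and
\[
r_e=\pi_e+g_e-\bar\pi_e=g_e-\log\{1+(1-\mu_e)g_e\}+\log(1-\mu_eg_e).
\]
Expanding the logarithms, and using $\mu''(\pi_e)=w_e(1-2\mu_e)$, gives
\begin{equation}\label{r}
|r_e|\le g_e^2,\qquad |w_er_e-\tfrac12\mu''(\pi_e)g_e^2|\le Cw_e|g_e|^3 .
\end{equation}
We have $F_e=\int_0^{\zeta_e}\mu'(\bar\pi_e+x)\,dx$ and $|\bar\pi_e-\pi_e|\le0.11$. Thus \eqref{sc} gives
\eqref{flow}.

Put $\mathcal D=\sum_eF_e\zeta_e$. By \eqref{flow}, $F_e^2\le2w_eF_e\zeta_e$ if $|\zeta_e|\le1$, and
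$|F_e|\le F_e\zeta_e$ otherwise. Hence
\[
|a^\top F|\le\|a\|_w\sqrt{2\mathcal D}+\|a\|_\infty\mathcal D .
\]
Since $\delta^\top F=0$, we have $\mathcal D=r^\top F$. Taking $a=r$ and using $\|r\|_\infty\le1/100$ gives
$\mathcal D\le3\sum_ew_eg_e^4\le CR^2$. This proves \eqref{aF}. Also $w_e\psi(\zeta_e)\le2F_e\zeta_e$ and
$\psi(\delta_e)\le4\psi(\zeta_e)+4g_e^4$, which proves \eqref{energy}.

If $|\zeta_e|\le1$, then \eqref{sc} gives $|F_e-w_e\zeta_e|\le Cw_e(|g_e\zeta_e|+\zeta_e^2)$. If
$|\zeta_e|>1$, then \eqref{flow} gives $|F_e-w_e\zeta_e|\le3F_e\zeta_e$. With \eqref{r}, in both cases
\[
|q_e|\le CF_e\zeta_e+Cw_e|g_e|\{\psi(\zeta_e)^{1/2}+g_e^2\}.
\]
Now \eqref{aq} follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm-up}}

Work on $\Omega$, and write $\delta=Xy+\tilde Zv$ as in \eqref{decomp}. By \eqref{energy},
$\sum_e\psi(\delta_e)\le CbR^2=Cn^2\eta^2$. Hence \eqref{split} gives
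\[
\|\tilde Zv\|_2^2=(\tilde Zv)^\top\delta\le Cn\eta\|\tilde Zv\|_2+Cn^2\eta^2\|\tilde Zv\|_\infty .
\]
Assumption \ref{a4} gives $\|v\|_2\le C\|\tilde Zv\|_2/n$, so
$\|\tilde Zv\|_\infty\le C\sqrt K\|\tilde Zv\|_2/n$ by Lemma \ref{lem-design}(a). Since
$\sqrt K\eta\le\rho\le1$, we conclude that
\begin{equation}\label{v}
\|\tilde Zv\|_2\le Cn\eta,\qquad \|v\|_2\le C\eta .
\end{equation}
Both claims about $\wh\gamma$ follow, by Lemma \ref{lem-conc} and by $\E\|\xi_\gamma\|_2^2\le Cbp/n^2$.

Next apply Lemma \ref{lem-int} to $\zeta=Xy+s$ with $s=\tilde Zv+r$. By \eqref{v},
\[
\sum_e\psi(y_i-y_j)\le4\sum_e\psi(\delta_e)+4\|\tilde Zv\|_2^2\le Cn^2\eta^2 .
\]
By Lemmas \ref{lem-design}, \ref{lem-var} and \ref{lem-conc},
\[
|s_e|\le C\sqrt K\eta+C\log n\,\big(1/V_i+1/V_j+b\Lambda^2/n^2\big).
\]
The last term can be absorbed. Indeed, $\Lambda^2\le2Kb^{2/5}$ and $b\le n^{5/6}$, so
\[
\frac{\Lambda^2\log n}{\sqrt K}\le2n^{1/3}(\log n)^{3/2}\sqrt{\kappa p}\le n+\kappa p .
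\]
That is, $b\Lambda^2\log n/n^2\le\sqrt K\eta$. We may thus take $M=C\sqrt K\eta$, $L=C\log n$ and $E=C\eta$.
Then $B\le C(\rho+b\log^2n/n)\to0$. Lemma \ref{lem-int}, together with $u=y-PZv$, gives
\begin{equation}\label{u}
\|u\|_\infty\le C\big(\rho+b\log^2n/n\big).
\end{equation}
Since $b\le n^{5/6}$, we have $b\log^2n/n\le\sqrt{\tau\log n}$. Adding the bound on $\xi_\beta$ proves
\eqref{rates}. Both bounds tend to zero by \eqref{standing}. \qed

\medskip
For Remark \ref{rem-known}, repeat the argument with $T=X$ and $\tau=\eta=b/n$, treating $z_e^\top\gamma^*$ as
a known offset. Then $s=r$ and $|s_e|\le C\log n\,(1/V_i+1/V_j)$. Letting $M\downarrow0$ in Lemma
\ref{lem-int} gives $\|u\|_\infty\le Cb\log^2n/n$.

\subsection{Proof of Theorem \ref{thm-low}}

The class $\mathcal C_n$ grows when $m_*$ increases or $c_0$ decreases. We may therefore take $m_*=3$ and
$c_0=c_*$, so that all constants are absolute. Steps 1--3 and 5 use only \eqref{standing}. Step 4 also uses
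$\rho\le1$.

\medskip\noindent\emph{Step 1: the designs.}
Choose disjoint sets $\mathcal A,\mathcal B\subset\{1,\ldots,n\}$ of size $n_1=\lfloor n/4\rfloor$. Every pair
$\{i,j\}$ has two \emph{ordinary} comparisons, oriented $(i,j)$ and $(j,i)$. Every pair inside $\mathcal B$
also has one \emph{neutral} comparison. Step 4 will add neutral comparisons outside
$\mathcal A\cup\mathcal B$.

Let $\lambda=1$ if $\kappa p\le n$, and $\lambda=\kappa$ otherwise. Choose a set $\mathcal P$ of pairs inside
$\mathcal A$ and a set $\mathcal P'$ of pairs inside $\mathcal B$, each of size
$\lfloor\binom{n_1}{2}/\lambda^2\rfloor$. Inside $\mathcal P$ choose disjoint blocks, indexed by
$l=3,\ldots,p$, each with $2\lfloor\binom{n_1}{2}/(2K)\rfloor$ pairs. They fit because $K=\kappa^2p$. Their size
is of order $n^2/K$ because $K=o(n^2)$. Define the following vectors in $\R^N$, with zero in all unspecified
positions.
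\begin{itemize}
\item $f_1$ equals $1$ on all ordinary comparisons.
\item $\chi$ equals $\lambda$ on the ordinary comparisons of $\mathcal P$, and $-\lambda$ on those of
$\mathcal P'$.
\item For $l\ge3$, $f_l$ equals $\sqrt K$ on the ordinary comparisons of half of the pairs in block $l$, and
$-\sqrt K$ on those of the other half.
\end{itemize}
Put $f_2=\chi+\sqrt K\omega$. The vector $\omega$ will be chosen below. It satisfies
$\|\omega\|_\infty\le1$, and it either lies in the column space of $X$ or is supported on neutral comparisons.

Let $Z^\circ=(f_1,\ldots,f_p)$, $\beta^*=0$ and $\gamma^*=(a_0,0,\ldots,0)^\top$, where $a_0>0$ solves
$\mu'(a_0)=w:=2/b\le1/5$. Ordinary comparisons then have $w_e=w$ and
$\mu''(\pi_e)=-w\sqrt{1-4w}\le-w/\sqrt5$. Neutral comparisons have $w_e=1/4$.

Call a vector \emph{symmetric} if it vanishes on neutral comparisons and takes the same value on the two
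ordinary comparisons of each pair. Symmetric vectors are orthogonal to $\omega$ and to the columns of $X$,
with or without the weights $w_e$. The vectors $f_1,\chi,f_3,\ldots,f_p$ are symmetric and mutually
orthogonal, and each has squared Euclidean norm of order $n^2$. For any $(u',v')$, the projection of
$Z^\circ v'-Xu'$ onto the symmetric vectors is $v_1'f_1+v_2'\chi+\sum_{l\ge3}v_l'f_l$. Thus $Z^\circ$ satisfies
Assumption \ref{a4} with an absolute constant.

Each row of $Z^\circ$ has $\ell_1$-norm at most $4\sqrt K$, or at most $6\sqrt K$ after a modification in
Step 5. Let $U$ be the orthogonal matrix with entries $p^{-1/2}\{\cos(2\pi ll'/p)+\sin(2\pi ll'/p)\}$. The
entries of $Z=Z^\circ U/9$ are bounded by $\kappa$, so $Z$ gives a member of $\mathcal C_n$ for an absolute
$c_*$. This change of coordinates leaves $\wh\beta$ unchanged and multiplies $\|\wh\gamma-\gamma^*\|_2$ by $9$.
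We may therefore compute in the coordinates of $Z^\circ$.

\medskip\noindent\emph{Step 2: the bias.}
With respect to the weights, the column space of $T$ is the orthogonal sum of the column space of $X$, the
lines spanned by $f_3,\ldots,f_p$, and a space of dimension two. The projection diagonal $w_e\sigma_e^2$ splits
accordingly. We bound the contribution of each part to $\sum_e\chi_ew_e\sigma_e^2$.

On $\mathcal A$ we have $V_i=2nw$. On $\mathcal B$ we have $V_i=2nw+(n_1-1)/4\ge\frac98\cdot2nw$. By Lemma
\ref{lem-design}(c), the first part contributes at least $c\lambda|\mathcal P|/n\ge cn/\lambda$. Each line
contributes $\lambda$, and the last part contributes at least $-2\lambda$. By the choice of $\lambda$,
\[
\sum_e\chi_ew_e\sigma_e^2\ge cn/\lambda+\lambda(p-4)\ge c(n+\kappa p).
\]
By \eqref{quad}, the standard deviation of $\sum_e\chi_ew_eg_e^2$ is at most
$\kappa\sqrt{3(n+p)}=o(n+\kappa p)$. We also have $\|\chi\|_wR\le C(n+\kappa p)$ and
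$\|\chi\|_\infty R^2\le(n+\kappa p)\tau\log n$. Hence \eqref{aq} gives $|\chi^\top q|=o(n+\kappa p)$ on $\Omega$.

Multiply \eqref{def-q} by $\chi_e$ and sum. Orthogonality gives $\sum_e\chi_ew_e\delta_e=v_2\|\chi\|_w^2$.
Thus, for an absolute $c_1>0$ and with probability tending to one, $\Omega$ holds and
\begin{equation}\label{bias}
v_2\|\chi\|_w^2\ge c_1(n+\kappa p)-|\chi^\top F| .
\end{equation}
Here $\|\chi\|_w^2\asymp n^2/b$. In Steps 3 and 4 we work on this event.

\medskip\noindent\emph{Step 3: a design without a ladder.}
Take $\omega=X\mathbf1_{\mathcal A}$. Then $\chi$ lies in the column space of $T$, so $\chi^\top F=0$ and
\eqref{bias} gives $v_2\ge c\eta$. By Chebyshev's inequality for the second coordinate of $\xi_\gamma$, with
probability at least $1/2$,
\begin{equation}\label{low-gamma}
\|\wh\gamma-\gamma^*\|_2\ge c\eta-C\sqrt b/n .
\end{equation}
For $i\in\mathcal A$ and $j\in\mathcal B$, the values of $\delta$ on the comparisons $(i,j)$ and $(j,i)$ differ
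by $2(u_i-u_j+\sqrt Kv_2)$. By \eqref{energy}, the average of $|\delta_e|$ over these $2n_1^2$ comparisons is
at most $C\eta$. Hence $\|u\|_\infty\ge c\sqrt K\eta-C\eta$, and
\begin{equation}\label{low-1}
\|\wh\beta-\beta^*\|_\infty\ge c\sqrt K\eta-C\sqrt{\tau\log n}.
\end{equation}

\medskip\noindent\emph{Step 4: the ladder.}
Let $\epsilon\in(0,1/4)$ be an absolute constant, to be fixed below. Suppose that $\rho\le1$ and
$b\ge\epsilon^{-5}K$. Put
\[
k=\lfloor\epsilon(b/K)^{1/5}\rfloor\ge1,\qquad n_2=\lceil\epsilon^2n/(k^3K)\rceil .
\]
Since $k^3K\le\epsilon^5b\le\epsilon^2n$, we have $n_2\le2\epsilon^2n/(k^3K)$ and $(k+1)n_2\le n/2$. Choose
disjoint layers $\mathcal S_0,\ldots,\mathcal S_k$ of size $n_2$ outside $\mathcal A\cup\mathcal B\cup\{0\}$. For
$1\le l\le k$, $i\in\mathcal S_l$ and $j\in\mathcal S_{l-1}$, add a neutral comparison $(i,j)$, called a rung. Let
$\omega$ be the indicator of the $kn_2^2$ rungs.

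Let $h_i=l$ on $\mathcal S_l$ and $h_i=0$ elsewhere, and put $\varphi=\sqrt K(\omega-Xh)$. This vector vanishes
on all neutral comparisons. It is nonzero on at most $2kn_2n$ ordinary ones. Hence
\[
\|\varphi\|_\infty\le k\sqrt K\le\epsilon\Lambda,\qquad
\|\varphi\|_w^2\le\frac{4k^3Kn_2n}{b}\le\frac{8\epsilon^2n^2}{b}.
\]
The vector $\chi+\varphi=f_2-\sqrt KXh$ lies in the column space of $T$. By \eqref{aF},
\[
|\chi^\top F|=|\varphi^\top F|\le C\epsilon(1+\rho)(n+\kappa p).
\]
For small $\epsilon$, \eqref{bias} therefore gives $v_2\ge c_2\eta$, where $c_2>0$ does not depend on $\epsilon$.

On a rung, $\delta_e=u_i-u_j+\sqrt Kv_2$. Let $\bar u_l$ be the mean of $u$ on $\mathcal S_l$. The mean of
$\delta$ over the rungs telescopes to
\[
\bar\delta=(\bar u_k-\bar u_0)/k+\sqrt Kv_2 .
\]
The number of rungs satisfies
\[
kn_2^2\ge\frac{\epsilon^4n^2}{k^5K^2}\ge\frac{n^2}{\epsilon bK}.
\]
Rungs have weight $1/4$, so by \eqref{energy} the mean of $\psi(\delta_e)$ over them is at most
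$CR^2/(kn_2^2)\le C\epsilon K\eta^2$. Since $\sqrt K\eta\le1$, we get $|\bar\delta|\le C\sqrt{\epsilon K}\,\eta$,
with $C$ independent of $\epsilon$. Fix $\epsilon$ so small that also $C\sqrt\epsilon\le c_2/2$. Then
\[
2\|u\|_\infty\ge|\bar u_k-\bar u_0|\ge\tfrac12c_2k\sqrt K\eta\ge c\rho .
\]

If instead $b<\epsilon^{-5}K$, then $\sqrt K\eta\ge c\rho$ and \eqref{low-1} applies. So, whenever $\rho\le1$
or $b<\epsilon^{-5}K$, there is a member of $\mathcal C_n$ for which, with probability tending to one, the MLE
exists and
\begin{equation}\label{low-beta}
\|\wh\beta-\beta^*\|_\infty\ge c\rho-C\sqrt{\tau\log n}.
\end{equation}

\medskip\noindent\emph{Step 5: bounds for every estimator.}
Take $\omega=0$. The perturbations below change each log-odds by $o(1)$, so they stay in $\mathcal C_n$. Two of
these models whose log-odds differ by $a\in\R^N$ have Kullback--Leibler divergence at most $\|a\|_w^2$.

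We use two standard results \citep[Chapter 2]{tsybakov}. Suppose that $H$ distributions each have divergence
at most $\frac14\log H$ from a common one. Fano's inequality says that every test among them errs with
probability at least $3/4-\log2/\log H$ under one of them. Suppose next that distributions indexed by
$\{0,1\}^p$ have total variation distance at most $1/3$ at neighboring vertices. Assouad's lemma says that
every estimator of the vertex has expected Hamming loss at least $p/3$ at some vertex. At that vertex the loss
is at least $p/6$ with probability at least $1/5$.

First, for each $i\in\mathcal A$ in turn, increase $\beta_i$ by $c\sqrt{b\log n/n}$. The divergence from the
unperturbed model is at most $4c^2\log n$. For small $c$, Fano's inequality gives an $\ell_\infty$-error of order
at least $\sqrt{b\log n/n}$ with probability at least $1/2$. This is the order of $\sqrt{\tau\log n}$ when
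$K\le n$.

If $K>n$, then $p>n/\log^2n$. For $3\le l\le\min(p,n)$, add $\sqrt K$ times the $l$th column of $X$ to the
$l$th column of $Z^\circ$. This does not change the residual matrix. For each such $l$ in turn, set
$\gamma_l=s$ and $\beta_l=-\sqrt Ks$, where $s=c\sqrt{b\log n}/n$. The log-odds change by $sf_l$, and the
divergence is at most $Cc^2\log n$. There are at least $\sqrt n$ alternatives, so Fano's inequality gives an
error of order at least $\sqrt Ks\asymp\sqrt{\tau\log n}$.

Finally, return to the unmodified design and let $\gamma$ range over $\gamma^*+s\{0,1\}^p$ with
$s=c\sqrt b/n$. Neighbors have divergence at most $Cc^2$. Pinsker's inequality and Assouad's lemma give an
$\ell_2$-error of order at least $\sqrt{bp}/n$ with probability at least $1/5$.

\medskip\noindent\emph{Step 6: conclusion.}
For the merits in (1), use \eqref{low-beta} if $\rho$ exceeds a large multiple of $\sqrt{\tau\log n}$, and
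Step 5 otherwise. For the coefficient, combine \eqref{low-gamma} and Step 5 in the same way.

For (2), pass to a subsequence on which $\rho$ is bounded away from zero. Decreasing $b$ or $\kappa$ only
shrinks $\mathcal C_n$. If $\rho>1$, decrease them continuously until either $\rho=1$ or $(b,\kappa)=(10,1)$.
Along a further subsequence, one of two cases now holds. In the first, $\rho\le1$, so \eqref{standing} holds.
In the second, $(b,\kappa)=(10,1)$ and $\rho>1$. Then $K=p\to\infty$, so $b<\epsilon^{-5}K$, and
\eqref{standing} follows from $p=o(n^2/\log n)$. In both cases \eqref{low-beta} applies, and its right side
stays bounded away from zero. \qed

\subsection{Proof of Theorem \ref{thm-clt}}

The hypothesis gives $b\Lambda=o(\sqrt n)$. Hence $K\le n$, $b\le n^{5/12}$, $\tau\le2b/n$ and $R^2\le4b$.
On $\Omega$, \eqref{v} and \eqref{u} give
\begin{equation}\label{Delta}
\|u\|_\infty=o(n^{-1/2}),\qquad
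\Delta:=\max_e|\wh\pi_e-\pi_e|\le C\sqrt{\tau\log n},\qquad R\sqrt{\tau\log n}\to0 .
\end{equation}
By \eqref{sc}, $\wh w_e/w_e=1+O(\Delta)$ uniformly in $e$. Thus $\wh V_i/V_i\to1$, and
$J^{-1/2}\wh JJ^{-1/2}=I+O(\Delta)$ in operator norm.

Let $f\in\R^{n+p}$ be deterministic with $f^\top J^{-1}f=1$. Then $f^\top\xi$ has variance one, and it is a sum
of independent centered terms bounded by $C\sqrt\tau\to0$. By Lindeberg's theorem, it converges to $N(0,1)$.

For the merits, decompose the variance as in Lemma \ref{lem-var}. This gives
\[
\mathrm{Var}(\xi_{\beta,i}-\xi_{\beta,j})=\{1+o(1)\}(1/V_i+1/V_j)+O(b\Lambda^2/n^2).
\]
The last term is $o(1/n)$, while $1/V_i\ge c/n$. The first claim now follows from \eqref{Delta}.

For the coefficient, take $f$ proportional to $(0,d)$ with $f^\top J^{-1}f=1$, and put $a=TJ^{-1}f$. Then
$\|a\|_w=1$ and $J^{-1}f\in\mathcal N$. By \eqref{profile}, $\|a\|_\infty=o(n^{-1/2})$. Since $a^\top F=0$,
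\eqref{def-q} gives
\[
f^\top(\wh\theta-\theta^*)=f^\top\xi-\frac12\sum_ea_e\mu''(\pi_e)g_e^2-a^\top q .
\]
The last term is $o_p(1)$ by \eqref{aq}. By \eqref{quad}, the sum differs from its mean by $o_p(1)$. That mean
is $f^\top J^{-1}T^\top\phi$, where $\phi_e=\mu''(\pi_e)\sigma_e^2$.

It remains to replace this mean by its estimate. Since $|\mu'''|\le\mu'$, we have
$|\wh\phi_e-\phi_e|\le C\Delta w_e\sigma_e^2$. Also $\|J^{-1/2}T^\top s\|_2^2\le\sum_es_e^2/w_e$ for every
$s\in\R^N$. By Lemma \ref{lem-var} and \eqref{Delta}, on $\Omega$,
\[
\big|f^\top\wh J^{-1}T^\top\wh\phi-f^\top J^{-1}T^\top\phi\big|
\le C\Delta\Big(\sum_ew_e\sigma_e^4\Big)^{1/2}\le C\Delta R\to0 .
\]
Hence $f^\top(\wh\theta_{bc}-\theta^*)=f^\top\xi+o_p(1)$. Since $f^\top\wh J^{-1}f\to1$ in probability, the
second claim follows. \qed

\begin{thebibliography}{99}

\bibitem[Bach(2010)]{bach}
Bach, F. (2010). Self-concordant analysis for logistic regression.
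\emph{Electronic Journal of Statistics}, 4, 384--414.

\bibitem[Bradley and Terry(1952)]{bt}
Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired
comparisons. \emph{Biometrika}, 39, 324--345.

\bibitem[Chen et al.(2022)]{cgz}
Chen, P., Gao, C. and Zhang, A. Y. (2022). Partial recovery for top-$k$ ranking: optimality of MLE and
suboptimality of the spectral method. \emph{Annals of Statistics}, 50, 1618--1652.

\bibitem[Chen et al.(2019)]{cfmw}
Chen, Y., Fan, J., Ma, C. and Wang, K. (2019). Spectral method and regularized MLE are both optimal for
top-$K$ ranking. \emph{Annals of Statistics}, 47, 2204--2235.

\bibitem[Cordeiro and McCullagh(1991)]{cm}
Cordeiro, G. M. and McCullagh, P. (1991). Bias correction in generalized linear models.
\emph{Journal of the Royal Statistical Society, Series B}, 53, 629--643.

\bibitem[Dong et al.(2024)]{dhjx}
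Dong, P., Han, R., Jiang, B. and Xu, Y. (2024). Statistical ranking with dynamic covariates.
arXiv:2406.16507.

\bibitem[Fan et al.(2024)]{fhy}
Fan, J., Hou, J. and Yu, M. (2024). Uncertainty quantification of MLE for entity ranking with covariates.
\emph{Journal of Machine Learning Research}, 25. arXiv:2212.09961.

\bibitem[Graham(2017)]{graham}
Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity.
\emph{Econometrica}, 85, 1033--1063.

\bibitem[Haberman(1974)]{haberman}
Haberman, S. J. (1974). \emph{The Analysis of Frequency Data}. University of Chicago Press.

\bibitem[Han et al.(2026)]{hlx}
Han, R., Luo, Y. and Xu, Y. (2026). Bradley--Terry model under general comparison graphs.
arXiv:2610.06237.

\bibitem[Han et al.(2023)]{hxc}
Han, R., Xu, Y. and Chen, K. (2023). A general pairwise comparison model for extremely sparse networks.
\emph{Journal of the American Statistical Association}, 118, 2422--2432.

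\bibitem[Klein and Rio(2005)]{kr}
Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes.
\emph{Annals of Probability}, 33, 1060--1077.

\bibitem[Liu et al.(2026)]{llhx}
Liu, Y., Lin, Y., Han, R. and Xu, Y. (2026). High-dimensional covariate-assisted ranking.
arXiv:2610.26796.

\bibitem[Mammen(1989)]{mammen}
Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the
bootstrap. \emph{Annals of Statistics}, 17, 382--400.

\bibitem[Portnoy(1985)]{portnoy}
Portnoy, S. (1985). Asymptotic behavior of $M$ estimators of $p$ regression parameters when $p^2/n$ is large;
II. Normal approximation. \emph{Annals of Statistics}, 13, 1403--1417.

\bibitem[Simons and Yao(1998)]{sy98}
Simons, G. and Yao, Y.-C. (1998). Approximating the inverse of a symmetric positive definite matrix.
\emph{Linear Algebra and its Applications}, 281, 97--103.

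\bibitem[Simons and Yao(1999)]{sy99}
Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the
Bradley--Terry model for paired comparisons. \emph{Annals of Statistics}, 27, 1041--1060.

\bibitem[Song et al.(2026)]{sqyc}
Song, H., Qu, L., Yan, T. and Chen, Y. (2026). Semiparametric analysis for paired comparisons with
covariates. arXiv:2603.29333.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Yan(2025)]{yan}
Yan, T. (2025). Inference in a generalized Bradley--Terry model for paired comparisons with covariates and a
growing number of subjects. arXiv:2507.22472.

\end{thebibliography}

\end{document}
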